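# Minimax Neural Estimation of the Information Bottleneck Based on a Debiased Mapping Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapping approach estimates the optimal value of the information bottleneck (IB) problem from $n$ inputs, $l$ labels per input and $m$ latent samples. The resulting neural estimator is known to be consistent. In this paper, its worst-case error on a finite label alphabet is shown to be of exact order $n^{-1/2}+m^{-1}+l^{-1}$, with no assumption on the source. This order is not optimal. The minimax error over all estimators is of order $n^{-1/2}+\exp(-\Theta(\min\{l^{1/2},(l\log n)^{1/4}\}))$, and a debiased loss for the same network attains it. Hence order $\log^3 n$ labels per input are necessary and sufficient for the rate $n^{-1/2}$, where the original loss needs order $\sqrt n$. If labels may be allocated unevenly, a bounded average number per input suffices.

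**Index Terms:** Information bottleneck, mapping approach, neural estimation, minimax rate.

## I. Introduction

The information bottleneck (IB) of Tishby, Pereira and Bialek [1] describes how far an observation $X$ can be compressed while remaining informative about a target $Y$. In learning problems the joint distribution is unknown and $X$ is high-dimensional, so the optimal trade-off must be estimated from data.

Chen, Wu, Xu, Zhang and Wu [2] applied the mapping approach of Rose [3] to this task and obtained a single-variable formulation, the MA-IB model. Their neural estimator uses $n$ inputs, $l$ labels for each input and $m$ latent samples. Their convergence theorem [2, Thm. 2] states that it is consistent. Like the corresponding result for rate-distortion functions [4], it gives no rate. See [5] for a recent survey.

Finite-sample results exist for neighboring problems. Shamir, Sabato and Tishby [6] treat the IB on a finite input alphabet. Yang et al. [7] obtain an error $O(n^{-1/2}+m^{-1/2})$ for the quadratic rate-distortion problem, where no labels are involved. Hu, Chen and He [8] bound the cost of accuracy $\varepsilon$ for smooth finite-dimensional nested optimization by $\varepsilon^{-3}$, up to logarithms. For binary $Y$, the law of $P_{Y|X}$ can be learned from repeated labels [9], [10], but its Wasserstein error decays only polynomially in $l$. None of these results determines how many labels the IB requires.

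In this paper, we answer this question for every finite label alphabet and every multiplier $\beta>1$. We find the exact worst-case rate of the estimator of [2], construct a better estimator, and prove a lower bound for all estimators. The total number of labels needed for mean absolute error $\varepsilon$ is as follows.

| Estimator | Labels |
|---|---|
| Neural MA-IB estimator of [2] | $\Theta(\varepsilon^{-3})$ |
| Best estimator, equally many labels per input | $\Theta(\varepsilon^{-2}\log^3(1/\varepsilon))$ |
| Best estimator, uneven allocation | $\Theta(\varepsilon^{-2})$ |

Several tools are borrowed. Unbiased estimation of a polynomial approximation, paired with a moment-matching lower bound, is the method of [11], [12]. The usable degree $\min\{l,\sqrt{l\log n}\}$ for binomial mixtures appears in [10]. The uneven allocation follows multilevel Monte Carlo [13]. The ingredients specific to the IB are a decomposition of the loss into analytic layers whose mass decays exponentially near the optimum, and a source whose optimal loss has a nearly sharp corner.

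Section II fixes the notation. Section III quantifies the discretization of the MA-IB model. Section IV gives the debiased estimator, the main theorem and its upper bounds. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

Let $\mathcal X$ be an infinite standard Borel space, let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and fix $\beta>1$. Logarithms are natural. The symbols $c,C$ denote positive constants that depend only on $K$ and $\beta$ and may change from line to line. The quantity to be estimated is
$$G=\inf_{Y\leftrightarrow X\leftrightarrow T}\{I(X;T)+\beta H(Y|T)\}\in[0,\beta\log K].$$
For $\beta\le1$ it equals $\beta H(Y)$, so that case is omitted.

Let $\Delta$ be the probability simplex on $\mathcal Y$, let $p_x=P_{Y|X=x}$, and let $\mu$ be the law of $p_X$. Write $\mu(f)=\int f\,d\mu$. For $p,r\in\Delta$ and a probability measure $\nu$ on $\Delta$, put (with $0^0=1$)
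$$a_r(p)=\prod_y r_y^{\beta p_y},\qquad A_\nu(p)=\int a_r(p)\,\nu(dr),\qquad f_\nu=-\log A_\nu .$$
If $\nu$ denotes the law of the decoder $r(\cdot|Z)$ for an atomless latent variable $Z$, the MA-IB model [2, Thm. 1] reads
$$G=G(\mu):=\min_\nu\mu(f_\nu).\tag{1}$$

We recall the argument, since its optimality conditions are needed. For any $T$, let $\nu$ be the law of $P_{Y|T}$. The Gibbs variational inequality gives $\mu(f_\nu)\le I(X;T)+\beta H(Y|T)$. Conversely, if $\mu(f_\nu)<\infty$, the encoder $P(T\in dr|x)=a_r(p_x)\nu(dr)/A_\nu(p_x)$ satisfies
$$\mu(f_\nu)=I(X;T)+\beta H(Y|T)+D(P_T\|\nu)+\beta\,\mathbb E D(P_{Y|T}\|T).$$
The minimum in (1) exists by weak compactness and Fatou's lemma. At a minimizer both divergences vanish, which gives the first of the classical conditions [1], [14]
$$\int r\,\nu(dr)=\int p\,\mu(dp),\qquad \mu(a_r/A_\nu)\le1\quad\text{for all }r\in\Delta.\tag{2}$$
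The second follows by differentiating along $(1-t)\nu+t\delta_r$ at $t=0$, using monotone convergence.

The data are i.i.d. inputs $x_1,\dots,x_n$, each with $l$ conditionally i.i.d. labels. Let $\hat p_i$ be the label frequencies at $x_i$, and let $\hat\mu=\frac1n\sum_i\delta_{\hat p_i}$. Draw $z_1,\dots,z_m$ independently from an atomless law on a Euclidean space. A softmax network $r_\theta$ defines $\nu_\theta=\frac1m\sum_j\delta_{r_\theta(\cdot|z_j)}$, and the estimator of [2] is
$$\widehat G_{mnl}=\inf_\theta\hat\mu(f_{\nu_\theta}).$$

We assume that the network can take arbitrary logits at $m$ distinct points. One hidden layer of $m$ ReLU units suffices: project the points to distinct reals $t_1<\dots<t_m$, choose $t_0<t_1$, and note that the matrix $((t_j-t_{k-1})_+)_{j,k}$ is triangular and invertible. Let $\mathcal N_m$ be the set of measures $\frac1m\sum_j\delta_{r_j}$ with $r_j\in\Delta$. By continuity,
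$$\widehat G_{mnl}=G_m(\hat\mu),\qquad G_m(\mu):=\inf_{\nu\in\mathcal N_m}\mu(f_\nu).\tag{3}$$

Finally, let $\mathcal D_\tau=\{w\in\mathbb C:|w|+|1-w|\le\cosh\tau\}$ be the Bernstein ellipse, on which $|\operatorname{Im}w|\le\frac12\sinh\tau$. Let $\mathsf T_a$ be the Chebyshev polynomials of $[0,1]$, and put $\mathsf T_\alpha(w)=\prod_y\mathsf T_{\alpha_y}(w_y)$ and $|\alpha|=\sum_y\alpha_y$. We use the following standard facts [15], one coordinate at a time.

- **(P1)** A function analytic near $\mathcal D_\tau^K$ and bounded by $B$ on it has Chebyshev coefficients $|c_\alpha|\le2^KBe^{-\tau|\alpha|}$.
- **(P2)** A polynomial $P$ of degree at most $d$ satisfies $|P|\le e^{d\tau}\max_{[0,1]}|P|$ on $\mathcal D_\tau$.
- **(P3)** Interpolation at the nodes $\frac12(1+\cos(\pi j/d))$, $0\le j\le d$, fixes $\mathsf T_a$ for $a\le d$. For $a>d$ it sends $\mathsf T_a$ to some $\mathsf T_{a'}$ with $a'\le d$.

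We also need
$$p+s\sqrt{p(1-p)}\in\mathcal D_{|s|}\qquad(p\in[0,1],\ s\in\mathbb C).\tag{4}$$
For $0<p<1$ and $h=s\sqrt{p(1-p)}$, add the inequality $|p+h|\le p+\operatorname{Re}h+|h|^2/(2p)$ to its analogue for $1-p-h$. The sum is at most $1+|s|^2/2\le\cosh|s|$, which proves (4).

## III. Discretization of the MA-IB Model

This section bounds the effect of finitely many latent samples, of finitely many labels, and of clipping. Let $\mu_l$ be the law of $\hat p_1$. With $u_y(r)=\log(1/r_y)$, define the clipped loss
$$f_{\nu,t}(w)=-\log\int\exp\Big(-\beta\sum_yw_y\min\{t,u_y(r)\}\Big)\nu(dr),\qquad t\ge0.$$
It is defined for all $w\in\mathbb R^K$, vanishes at $t=0$, and is nondecreasing in $t$ for $w\in\Delta$.

**Theorem 1 (Discretized MA-IB Model).** *For all $\mu,\nu,m,l,t$,*
$$0\le G_m(\mu)-G(\mu)\le\frac{\beta K^\beta\log K}{m},\tag{5}$$
$$0\le G(\mu)-G(\mu_l)\le\frac{\beta^2(2+\log K)^2}{l},\tag{6}$$
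$$G(\mu)-\beta Ke^{-t}\le\mu(f_{\nu,t})\le\mu(f_\nu).\tag{7}$$

The proof of (5) samples an optimal mixture, in the spirit of [16]. The proof of (6) splits information over individual samples, as in [17].

*Proof.* Let $\nu$ be optimal for $\mu$, and draw $r_1,\dots,r_m$ independently from $\nu$. Fix $p$ with $A=A_\nu(p)>0$ and put $S=\sum_{j<m}a_{r_j}(p)$. Since $a_r\le1$, exchangeability gives (with $0/0=0$)
$$A\,\mathbb E\frac1{S+1}\le\mathbb E\frac{a_{r_m}(p)}{S+a_{r_m}(p)}\le\frac1m .$$
Replace $r_m$ by the uniform vector, for which $a_r\equiv K^{-\beta}$. The loss of the resulting element of $\mathcal N_m$, minus $f_\nu(p)$, is
$$\log\frac{mA}{S+1}-\log\Big(1-\frac{1-K^{-\beta}}{S+1}\Big).$$
The first term has nonpositive mean by Jensen's inequality. By convexity, the remaining term is at most $\beta\log K/(S+1)$, whose mean is at most $\beta\log K/(mA)$. Condition (2) at the uniform vector gives $\mu(1/A_\nu)\le K^\beta$. Integration over $p$ proves (5).

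Each $f_\nu$ is concave by Hölder's inequality, so $G(\mu_l)\le G(\mu)$. For the other direction, let $Y_0,\dots,Y_l$ be conditionally i.i.d. labels of $X$, and let $\hat p$ be the frequency vector of $Y_1,\dots,Y_l$. Since $P_{Y_1|\hat p}=\hat p$, some encoder $T$ of $\hat p$ satisfies
$$G(\mu_l)=I(\hat p;T)+\beta H(Y_1|T).$$
Put $\delta=I(Y_1;T|X)$. Conditional independence and symmetry give
$$I(\hat p;T)=I(X;T)+I(Y_1,\dots,Y_l;T|X)\ge I(X;T)+l\delta.$$
By data processing and the comparison of divergence with Hellinger distance,
$$\delta=D(P_{XY_1T}\|P_{XY_0T})\ge\mathbb E\big\|\sqrt{P_{Y_1|T}}-\sqrt{P_{Y_0|T}}\big\|_2^2 .$$

Consider $-\sum_y v_y^2\log v_y^2$ on the convex set $\{v\ge0:\|v\|_2\le1\}$. Its $y$-th partial derivative is bounded in modulus by
$$2v_y\Big(1+\log K+\log_+\frac1{Kv_y^2}\Big)\le2v_y(1+\log K)+\frac2{\sqrt K}.$$
It is therefore $2(2+\log K)$-Lipschitz. Since $Y_0\leftrightarrow X\leftrightarrow T$,
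$$G(\mu)\le I(X;T)+\beta H(Y_0|T)\le G(\mu_l)-l\delta+2\beta(2+\log K)\sqrt\delta .$$
Maximizing over $\delta$ proves (6).

Finally, replace each $r$ by the normalization of $(\max\{r_y,e^{-t}\})_y$, and call the image measure $\nu'$. The normalizing constant is at most $1+Ke^{-t}$, so $f_{\nu'}\le f_{\nu,t}+\beta Ke^{-t}$ on $\Delta$. This proves (7). ∎

**Remark 1.** Theorem 1 already gives strong consistency. The functions $f_{\nu,t}$ are $\beta t$-Lipschitz in $\|\cdot\|_1$, so (7) makes $G$ a uniform limit of weakly continuous functionals. The strong law gives $\hat\mu\to\mu$ weakly, almost surely, as $\min\{n,l\}\to\infty$. By (3) and (5), $\widehat G_{mnl}\to G$ almost surely as $\min\{m,n,l\}\to\infty$.

## IV. Neural Estimation at the Minimax Rate

This section removes the bias of order $1/l$. The network is unchanged, and the loss is replaced by an unbiased estimate of a polynomial approximation.

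### A. Neural Estimation

Set
$$\kappa=\lceil4K\beta\rceil,\qquad\gamma=11K\kappa^2,\qquad d_k=\kappa k^2,\qquad\tau_k=\frac1{K\beta k}.$$
Let $\mathcal I_k$ be tensor-product interpolation on $[0,1]^K$ at the nodes of (P3), with degree $d_k$ in each variable. Define the layers and their polynomial versions by
$$g_{\nu,k}=f_{\nu,k}-f_{\nu,k-1},\qquad Q_{\nu,k}=\mathcal I_kf_{\nu,k}-\mathcal I_{k-1}f_{\nu,k-1},$$
where $\mathcal I_0f_{\nu,0}=0$.

Split $Kb$ labels of one input into $K$ blocks of size $b$, and let $N_y$ count the label $y$ in block $y$. Given $p_x=p$, these counts are independent with laws $\mathrm{Bin}(b,p_y)$. For polynomials of degree at most $b$ in each variable, define the linear functional $U_b$ by
$$U_b(w^\alpha)=\prod_y\binom{N_y}{\alpha_y}\Big/\binom b{\alpha_y}.$$
Then $\mathbb E_pU_b(P)=P(p)$. Write $U_{i,b}$ for this functional at $x_i$. The debiased loss and estimator are
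$$\widetilde F(\nu)=\sum_{k=1}^L\frac1{n_k}\sum_{i=1}^{n_k}U_{i,b_k}(Q_{\nu,k}),\qquad\widetilde G=\inf_\theta\widetilde F(\nu_\theta).\tag{8}$$

Put
$$\lambda=\lambda(n,l)=\min\{l^{1/2},(l\log2n)^{1/4}\}.$$
We use two designs.

- **Equal design.** Take $n_k=n$ and $b_k=b=\lfloor l/K\rfloor$. If $b\ge\gamma\lceil\log2n\rceil^3$, take $L=\lceil\log2n\rceil$. Otherwise take $L=\lfloor c_0\lambda\rfloor$, for a small constant $c_0(K,\beta)$ fixed in the proof.
- **Multilevel design.** Take $L=\lceil\log2n\rceil$, $n_k=\lceil n/k^5\rceil$ and $b_k=\gamma k^3$.

> **Algorithm 1: Debiased neural MA-IB**
>
> 1. Sample the inputs, the labels required by the design, and $z_1,\dots,z_m$.
> 2. Expand (8) in the Lagrange bases. This writes $\widetilde F(\nu)$ as a signed combination of the values of $f_{\nu,k}$ at the nodes, with weights that do not depend on $\nu$.
> 3. Minimize $\widetilde F(\nu_\theta)$ over $\theta$ and return the optimal value.

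### B. Non-Asymptotic Analysis

Let
$$\mathcal R(n,l)=\inf_{\widehat G}\sup_{P_{XY}}\mathbb E|\widehat G-G|,$$
where $\widehat G$ ranges over all estimators that see the $n$ inputs and $l$ labels of each.

**Theorem 2.** *The following hold for all $m,n,l\ge1$.*

*(a) The estimator of [2] satisfies*
$$c\Big(\frac1{\sqrt n}+\frac1m+\frac1l\Big)\le\sup_{P_{XY}}\mathbb E|\widehat G_{mnl}-G|\le C\Big(\frac1{\sqrt n}+\frac1m+\frac1l\Big).$$

*(b) The minimax risk satisfies*
$$c\big(n^{-1/2}+e^{-C\lambda(n,l)}\big)\le\mathcal R(n,l)\le C\big(n^{-1/2}+e^{-c\lambda(n,l)}\big).$$
*The upper bound is attained by $\widetilde G$ with the equal design and any $m\ge\sqrt n$.*

*(c) The multilevel design uses at most $Cn$ labels in total. For $m\ge\sqrt n$ it gives $\sup_{P_{XY}}\mathbb E|\widetilde G-G|\le Cn^{-1/2}$. Every estimator based on $n$ inputs has worst-case risk at least $cn^{-1/2}$, however many labels it sees.*

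The upper bounds take three steps. We approximate each layer by a polynomial, bound the second moment of its estimate by the mass of the layer, and bound that mass by the excess loss. The lower bounds are proved in Section V.

**Lemma 1.** *For all $\nu$ and $k\ge1$:*

*(i) $|Q_{\nu,k}-g_{\nu,k}|\le Ce^{-k}$ and $|Q_{\nu,k}|\le C$ on $\mathcal D_{\tau_k/2}^K$.*

*(ii) For each $p\in\Delta$ there are $v_y\in[0,1]$ such that $g_{\nu,k}(p)=\beta\sum_yp_yv_y$ and*
$$|g_{\nu,k}(p+h)|\le C\sum_y(p_y+|h_y|)v_y\qquad\text{for }h\in\mathbb C^K,\ \|h\|_1\le\frac1{\beta k}.$$

*Proof.* Let $t\le k$ and $\|\operatorname{Im}w\|_1\le1/(\beta k)$. The integrand defining $f_{\nu,t}(w)$ has argument in $[-1,1]$. The real part of the integral is thus at least $\cos1>1/2$ times its value at $\operatorname{Re}w$. In particular, the principal logarithm makes $f_{\nu,t}$ analytic near this region, which contains $\mathcal D_{\tau_k}^K$.

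Let $\pi_{t,w}$ be the complex measure obtained by multiplying $\nu$ by the integrand and dividing by the integral. Then $|\pi_{t,w}(E)|\le2\pi_{t,\operatorname{Re}w}(E)$ for every Borel set $E$. The map $t\mapsto f_{\nu,t}(w)$ is Lipschitz, and differentiating it gives
$$g_{\nu,k}(w)=\beta\sum_yw_y\int_{k-1}^k\pi_{t,w}(u_y>t)\,dt.\tag{9}$$
Let $v_y$ be the integral in (9) at $w=p$. Moving from $p$ to $p+\operatorname{Re}h$ changes the exponent of the integrand by at most one. Hence $\pi_{t,p+\operatorname{Re}h}\le e^2\pi_{t,p}$, which proves (ii).

By (9), $|g_{\nu,k}|\le C$ and $|f_{\nu,k}|\le Ck$ on $\mathcal D_{\tau_k}^K$. Since $\tau_kd_k\ge4k$, facts (P1)–(P3) give, on $\mathcal D_{\tau_k/2}^K$,
$$|\mathcal I_kf_{\nu,k}-f_{\nu,k}|\le Ck\sum_{\max_y\alpha_y>d_k}e^{-\tau_k|\alpha|/2}\le Ck^{K+1}e^{-2k}\le Ce^{-k}.\tag{10}$$
Applying (10) at $k$ and, if $k>1$, at $k-1$ proves (i). ∎

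**Lemma 2.** *For all $\nu$, $k\ge1$ and $p\in\Delta$,*
$$\mathbb E_pU_b(Q_{\nu,k})^2\le\begin{cases}Ce^{\gamma k^4/b}&\text{if }b\ge d_k,\\ C\big(g_{\nu,k}(p)+e^{-k}\big)&\text{if }b\ge\gamma k^3.\end{cases}$$

*Proof.* Write $Q=Q_{\nu,k}$ and $\sigma_y^2=p_y(1-p_y)$. Let $\zeta_y$ be independent circular complex Gaussians with $\mathbb E|\zeta_y|^2=1$. Put $s_y=\sqrt{e/b}\,\zeta_y$ and $h_y=\sigma_ys_y$.

We use the Hoeffding decomposition. If $\xi_1,\dots,\xi_b$ are the indicators counted by $N_y$, then $U_b((w_y-p_y)^a)$ is the average of $\prod_{i\in S}(\xi_i-p_y)$ over all sets $S$ of size $a$. These averages are orthogonal for different $a$, with second moments
$$\sigma_y^{2a}\Big/\binom ba\le a!\,(e\sigma_y^2/b)^a=\mathbb E|h_y|^{2a}.$$
The monomials $h^\alpha$ are also orthogonal. Expanding $Q$ at $p$ and using the independence of the blocks, we obtain
$$\mathbb E_pU_b(Q)^2\le\mathbb E|Q(p+h)|^2.$$

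By (4), (P2) and Lemma 1(i), $|Q(p+h)|\le C\exp(d_k\sum_y|s_y|)$. Also $4d_k|s_y|\le|\zeta_y|^2/2+8ed_k^2/b$ and $\mathbb Ee^{|\zeta_y|^2/2}=2$. Therefore
$$\big(\mathbb E|Q(p+h)|^4\big)^{1/2}\le Ce^{4eKd_k^2/b}\le Ce^{\gamma k^4/b}.\tag{11}$$
This proves the first bound.

Now let $b\ge\gamma k^3$ and $\Omega=\{\max_y|s_y|\le\tau_k/2\}$. Then
$$\Pr(\Omega^c)\le Ke^{-b\tau_k^2/(4e)}\le Ke^{-4k}.$$
By (11) and Cauchy–Schwarz, $\Omega^c$ contributes at most $Ce^{-k}$ to $\mathbb E|Q(p+h)|^2$. On $\Omega$, both parts of Lemma 1 apply at $p+h$. Since $\mathbb E(p_y+|h_y|)^2\le8p_y$, the contribution of $\Omega$ is at most
$$Ce^{-2k}+C\sum_yp_yv_y^2\le C\big(e^{-k}+g_{\nu,k}(p)\big).\qquad∎$$

For given $\mu$ and $L$, define the excess loss
$$\mathcal E(\nu)=\mu(f_{\nu,L})-G(\mu)+\beta Ke^{-L},$$
which is nonnegative by (7).

**Lemma 3.** *For $1\le k\le L$, let $\Psi_k$ be a square-integrable random linear functional on real polynomials of degree at most $d_k$ in each variable. Assume that, for all $P$ and $\nu$,*
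$$\mathbb E\Psi_k(P)=\mu(P),\qquad\mathbb E\Psi_k(Q_{\nu,k})^2\le M\big(\mu(g_{\nu,k})+e^{-k}\big).$$
*Let $\Lambda_k$ be the average of $n_k\ge n/k^5$ independent copies of $\Psi_k$. Different levels may be dependent. Then there is a random variable $V$ with*
$$\mathbb EV\le C\big(\sqrt{M/n}+ML^{2K+7}/n+e^{-L}\big)$$
*such that, almost surely, for all $\nu$,*
$$\Big|\sum_{k=1}^L\Lambda_k(Q_{\nu,k})-G(\mu)-\mathcal E(\nu)\Big|\le V+\tfrac12\mathcal E(\nu).\tag{12}$$

*Proof.* Monotonicity in the clipping level and (7) give
$$\mu(g_{\nu,k})\le\mu(f_{\nu,L})-G(\mu)+\beta Ke^{1-k}\le\mathcal E(\nu)+Ce^{-k}.\tag{13}$$

Equip the polynomials of level $k$ with the form $\mathbb E[\Psi_k(P)\Psi_k(P')]$. Its null space is finite-dimensional, so $\mu$ and, almost surely, $\Lambda_k$ vanish on all of it. Choose an orthonormal basis $(e_a)$ of the quotient, and put $\chi_k^2=\sum_a(\Lambda_k(e_a)-\mu(e_a))^2$. Then
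$$\mathbb E\chi_k^2\le(d_k+1)^K/n_k\le Ck^{2K+5}/n.$$
By Cauchy–Schwarz and (13),
$$\begin{aligned}\sum_k|(\Lambda_k-\mu)(Q_{\nu,k})|&\le C\sqrt M\sum_k\chi_k\big(\sqrt{\mathcal E(\nu)}+e^{-k/2}\big)\\&\le\tfrac12\mathcal E(\nu)+CM\Big(\sum_k\chi_k\Big)^2+C\sqrt M\sum_ke^{-k/2}\chi_k .\end{aligned}$$
The last two terms do not depend on $\nu$. Their means are at most $CML^{2K+7}/n$ and $C\sqrt{M/n}$. Finally, $\sum_k\mu(Q_{\nu,k})=\mu(\mathcal I_Lf_{\nu,L})$ is within $Ce^{-L}$ of $G(\mu)+\mathcal E(\nu)$, by (10). ∎

*Proof of the upper bounds in Theorem 2.*

*Part (a).* Apply Lemma 3 with $\Psi_k(P)=P(p)$, $p\sim\mu$, $n_k=n$ and $L=\lceil\log2n\rceil$. Lemma 1 allows $M=C$, because $0\le g_{\nu,k}\le\beta$ on $\Delta$. Take the infimum over $\nu$ in (12), and use (7) and (10) for the empirical measure $\mu^{(n)}$ of the $n$ draws. This gives
$$\mathbb E|G(\mu^{(n)})-G(\mu)|\le Cn^{-1/2}\qquad\text{for every }\mu.\tag{14}$$
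The measure $\hat\mu$ is an empirical measure of $\mu_l$. Hence (3), (5), (6) and (14) give the upper bound in (a).

For the other parts take $\Psi_k=U_{b_k}$. By (5) and (7), $\inf_{\mathcal N_m}\mathcal E\le C/m+Ce^{-L}$. Taking the infimum over $\mathcal N_m$ in (12) yields
$$|\widetilde G-G|\le V+C/m+Ce^{-L}.\tag{15}$$

*Part (c).* Lemma 2 allows $M=C$, so (15) has mean at most $Cn^{-1/2}$. The number of labels is at most
$$\sum_kKb_kn_k\le K\gamma\sum_{k\le L}(nk^{-2}+k^3)\le Cn.$$

*Part (b).* If $b\ge\gamma\lceil\log2n\rceil^3$, the same argument gives risk $Cn^{-1/2}$. Otherwise $\lambda\le C\log2n$ and $L=\lfloor c_0\lambda\rfloor$. If $L=0$, then $\widetilde G=0$ and the error is at most $\beta\log K\le Ce^{-c_0\lambda}$.

If $L\ge1$, we have $L^2\le c_0^2l$ and $L^4\le c_0^4\,l\log2n$. For sufficiently small $c_0$, it follows that
$$b\ge\frac l{2K}\ge d_L,\qquad L+\frac{\gamma L^4}b\le\frac12\log2n .$$
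The first bound of Lemma 2 then allows $M=Ce^{L+\gamma L^4/b}\le C\sqrt n$. By (15), the risk is at most
$$C(n^{-1/4}+e^{-L})\le Ce^{-L/2}\le Ce^{-c_0\lambda/2}.\qquad∎$$

**Remark 2.** The fitted decoder is accurate as well. By (12), a minimizer $\hat\nu$ of $\widetilde F$ on $\mathcal N_m$ has $\mathcal E(\hat\nu)\le4V+3\inf_{\mathcal N_m}\mathcal E$. After clipping and normalization as in the proof of (7), its true MA-IB loss is at most $G+\mathcal E(\hat\nu)$.

**Remark 3.** The upper bound in (a) also holds on a compact parameter set, as used in [2], and this set can be chosen independently of the source. Mixing each decoder with the uniform vector at weight $1/(2m)$ costs at most $\beta/m$ and bounds the logits. A sufficiently large box realizes all such logits at $z_1,\dots,z_m$ with probability at least $1-1/m$. On the remaining event, the choice $\theta=0$ keeps the estimate in $[0,\beta\log K]$.

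## V. Worst-Case Sources and Discussions

This section proves the lower bounds with sources that use only two labels. Moving decoder mass from unused labels to a used one cannot increase the loss, so we may assume $K=2$. We identify $p$ and $r$ with their first coordinates, so that $a_r(p)=r^{\beta p}(1-r)^{\beta(1-p)}$.

### A. A Source with Rare Noisy Inputs

For an integer $L\ge1$, let
$$\epsilon=e^{-L},\qquad\mu=(1-\epsilon)\delta_0+\epsilon\,\mathrm{Unif}[0,1].\tag{16}$$
Fix a minimizer $\nu$ for this source, and put $A=A_\nu$ and $\phi=\log A$. The function $\phi$ is convex and nonpositive on $[0,1]$, and $A$ is analytic on $0<\operatorname{Re}p<1$. Let $p_0=1/\beta$ and $\rho=\frac13\min\{p_0,1-p_0\}$. Although $\nu$ is not explicit, (2) determines $\phi$ near $p_0$ up to a constant.

**Lemma 4.** *For $|p-p_0|\le\rho$, we have $-C\le\phi(p)+L\min\{\beta p,1\}\le0$.*

*Proof.* By (2), $\int r\,d\nu=\epsilon/2$. Jensen's inequality gives, on all of $[0,1]$,
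$$A(p)\le\int r^{\min\{\beta p,1\}}\,d\nu\le\epsilon^{\min\{\beta p,1\}}.$$
Next apply the inequality in (2) at $r=1/2$ and at $r=\epsilon$. In the second case the atom at zero contributes at least $(1-\epsilon)^{\beta+1}\ge1-(\beta+1)\epsilon$. We obtain
$$\int_0^1e^{-\phi(p)-L}\,dp\le2^\beta,\qquad\int_0^1e^{-\phi(p)-\beta Lp}\,dp\le2^\beta(\beta+1).$$
The convex function $\phi(p)+\beta Lp$ is therefore at least $-C$ somewhere in $[\rho,2\rho]$. It is nonpositive at $0$, so it is at least $-C/\rho$ on $[2\rho,1]$. Likewise, $\phi+L$ is at least $-C$ somewhere in $[1-2\rho,1-\rho]$ and nonpositive at $1$, so it is at least $-C/\rho$ on $[0,1-2\rho]$. Both intervals contain $[p_0-\rho,p_0+\rho]$. ∎

This corner forces a complex zero of $A$ near $p_0$, which obstructs polynomial approximation of $\phi$.

**Lemma 5.** *There are constants $C$ and $L_0$ such that, for $L\ge L_0$,*
$$e_L:=\min_{\deg P\le L^2}\int_0^1|\phi-P|\,dp\ge e^{-CL}.$$

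*Proof.* Call a sequence *negligible* if it is eventually smaller than $e^{-tL}$ for every fixed $t$. If the lemma fails, then $e_L$ is negligible along a subsequence, to which we restrict.

We use the two-constants theorem [18] in the following form. Let $h$ be analytic on a disc, with $|h|\le B$ on the disc and $|h|\le\delta\le B$ on a compact segment inside it. Then $|h|\le\delta^\omega B^{1-\omega}$ on any given compact subset, where $\omega>0$ depends only on the three sets. Thus functions of size $e^{O(L)}$ that are negligible on a segment are negligible on compact subsets.

Define $\Phi_L(u)=e^LA(p_0+u/(\beta L))$ for $|\operatorname{Re}u|<\rho\beta L$. By Lemma 4,
$$ce^{\max\{-u,0\}}\le\Phi_L(u)\le e^{\max\{-u,0\}}\qquad\text{for real }u.\tag{17}$$
For complex $u$ we have $|\Phi_L(u)|\le\Phi_L(\operatorname{Re}u)\le e^{|u|}$. By Montel's theorem, a further subsequence converges locally uniformly to an entire function $\Phi$ with the same bounds. If $\Phi$ had no zero, Hadamard's factorization would give $\Phi(u)=e^{au+b}$, contradicting (17). Choose $R$ so that $\Phi$ has a zero in $|u|<R$ and none on $|u|=R$.

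Let $P_L$ attain $e_L$, and put $q_L(u)=P_L(p_0+u/(\beta L))$. Since $\epsilon\|\phi\|_1\le G(\mu)\le C$, we have $\|P_L\|_1\le2\|\phi\|_1\le Ce^L$. Expansion in Legendre polynomials gives $\max_{[0,1]}|P_L|\le(L^2+1)^2\|P_L\|_1$. By (4) and (P2), $|q_L|\le e^{O(L)}$ on $|u|\le3R$.

Since $\Phi(0)>0$, the functions $\log\Phi_L$ are analytic and uniformly bounded on a fixed disc $|u|<\eta<R$ for large $L$. On this disc,
$$h_L=\log\Phi_L-L-q_L$$
has size $e^{O(L)}$, and $\int_{-\eta}^\eta|h_L|\,du\le\beta Le_L$. The primitive of $h_L$ that vanishes at zero is thus negligible on the real diameter, and hence on compact subsets of the disc. By Cauchy's estimate, $h_L'$ is negligible on $[-\eta/2,\eta/2]$.

The function $W_L=\Phi_L'-q_L'\Phi_L$ is analytic and of size $e^{O(L)}$ on $|u|<2R$. It equals $\Phi_Lh_L'$ on $[-\eta/2,\eta/2]$, so it is negligible on $|u|=R$. On this circle $|\Phi_L|$ stays bounded away from zero. Therefore
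$$\oint_{|u|=R}\frac{\Phi'}{\Phi}\,du=\lim_L\oint_{|u|=R}\frac{\Phi_L'}{\Phi_L}\,du=\lim_L\oint_{|u|=R}\frac{W_L}{\Phi_L}\,du=0.$$
This contradicts the argument principle. ∎

### B. Lower Bounds for All Estimators

*Proof of the lower bounds in Theorem 2(b) and (c).* First let $X=Y$ be binary with parameter $q$. Then
$$I(X;T)+\beta H(Y|T)\ge I(Y;T)+H(Y|T)=H(Y),$$
with equality at $T=Y$. So $G$ is the binary entropy $H_2(q)$, and repeated labels carry no extra information. Compare $q=1/4$ with $q=1/4+c/\sqrt n$. For small $c$, the data laws have total variation distance at most $1/2$, while the values of $G$ differ by order $n^{-1/2}$. Le Cam's two-point inequality gives risk at least $cn^{-1/2}$.

For the other term in (b), take the source (16) with $L=\max\{L_0,\lceil2\lambda\rceil\}$, and put $d=L^2$. By $L^1$–$L^\infty$ duality, there is a function $s$ on $[0,1]$ such that $|s|\le1$, $s$ is orthogonal to all polynomials of degree at most $d$, and $\int s\phi\,dp=e_L$. Then $\mu'=\mu+\epsilon s(p)\,dp$ is a probability measure. Using the minimizer of $\mu$ as a candidate for $\mu'$ gives
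$$G(\mu')\le-\mu'(\phi)=G(\mu)-\epsilon e_L.\tag{18}$$

We next compare the laws of $l$ labels when $p$ is drawn from $\mu$ or from $\mu'$. Given $p$, the probability of any event is a polynomial $B(p)$ of degree at most $l$. It satisfies
$$|B(w)|\le(|w|+|1-w|)^l\le e^{l\tau^2/2}\qquad(w\in\mathcal D_\tau).$$
By (P1) in one variable with $\tau=a/l$, its $a$-th Chebyshev coefficient has modulus at most $2e^{-a^2/(2l)}$. The total variation distance is therefore at most
$$2\epsilon\sum_{d<a\le l}e^{-a^2/(2l)}.$$
This is zero if $d\ge l$. If $d<l$, then $L\ge2\lambda$ forces $d^2=L^4\ge16\,l\log2n$. The distance is then at most $2L^4e^{-L}(2n)^{-8}\le1/(2n)$.

It remains to account for the observed inputs. Let $X$ be uniform on $N$ fixed points of $\mathcal X$. Define two priors on sources by drawing the $N$ values $p_x$ independently from $\mu$, or independently from $\mu'$. The inputs have the same law under both priors, and they are distinct with probability at least $1-n^2/N$. Given distinct inputs, the label blocks are independent with the laws just compared. The two data laws thus have total variation distance at most $1/2+n^2/N$.

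By (14), the value of the random source is within $CN^{-1/2}$ in mean of $G(\mu)$ or $G(\mu')$, respectively. The two-point inequality and (18) give
$$\mathcal R(n,l)\ge\frac{\epsilon e_L}2\Big(\frac12-\frac{n^2}N\Big)-\frac C{\sqrt N}.$$
Let $N\to\infty$. Lemma 5 yields $\mathcal R(n,l)\ge ce^{-C\lambda}$. ∎

### C. Lower Bound for the Original Loss

*Proof of the lower bound in Theorem 2(a).* Let $S$ be the worst-case risk of $\widehat G_{mnl}$. We already know that $S\ge cn^{-1/2}$.

Take $X=Y$ binary with $q=1/(8m)$, and let $\hat q$ be the observed frequency. For $\nu\in\mathcal N_m$ with mean $\bar r$, every atom is at most $\min\{1,m\bar r\}$. Hence
$$A_\nu(1)\le\bar r\min\{1,m\bar r\}^{\beta-1},\qquad A_\nu(0)\le1-\bar r.$$
Since $G(\hat\mu)=H_2(\hat q)$, it follows that
$$\hat\mu(f_\nu)-G(\hat\mu)\ge D(\hat q\|\bar r)+(\beta-1)\hat q\log_+\frac1{m\bar r}.$$
Chebyshev's inequality gives $|\hat q-q|\le q/2$ with probability at least $1-32m/n$. On this event the right side is at least $c/m$: use the second term if $\bar r\le1/(2m)$, and use $D(\hat q\|\bar r)\ge(\sqrt{\bar r}-\sqrt{\hat q})^2$ otherwise. Together with (14), this gives $S\ge c/m-Cn^{-1/2}$. Since $n^{-1/2}\le CS$, we conclude that $S\ge c/m$.

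Finally, take (16) with $L$ a fixed large constant. By Lemma 4, the convex function $\phi$ is not affine on $(0,1)$. It is analytic there, so $\phi''\ge c$ on some interval inside $(0,1)$. For $p$ in the middle third of that interval and all $p'\in[0,1]$, convexity gives
$$\phi(p')\ge\phi(p)+\phi'(p)(p'-p)+c(p'-p)^2.$$
Put $p'=\hat p$, whose conditional variance is $p(1-p)/l$, and use Jensen's inequality for the remaining $p$. Then
$$G(\mu_l)\le-\mu_l(\phi)\le G(\mu)-c/l.$$
By (5) and (14), $S\ge c/l-C(n^{-1/2}+m^{-1})$. The two previous bounds now give $S\ge c/l$. This completes the proof of Theorem 2. ∎

### D. Label Complexity

**Corollary 1.** *The rate $\mathcal R(n,l_n)=O(n^{-1/2})$ holds if $l_n\ge C\log^3n$, and only if $l_n\ge c\log^3n$ for all large $n$. As $\varepsilon\to0$, the least numbers of labels giving worst-case risk $\varepsilon$ are those in the table of Section I, where each sampled input receives at least one label.*

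*Proof.* The first statement follows from Theorem 2(b). The first and third rows of the table follow from parts (a) and (c).

For the second row, $\mathcal R(n,l)\le\varepsilon$ forces $n\ge c\varepsilon^{-2}$ and $l\log2n\ge c\log^4(1/\varepsilon)$. Since $n/\log2n$ increases for $n\ge2$,
$$nl\ge c\,\frac n{\log2n}\log^4(1/\varepsilon)\ge c\,\varepsilon^{-2}\log^3(1/\varepsilon).$$
The choice $n=\lceil C\varepsilon^{-2}\rceil$ and $l=K\gamma\lceil\log2n\rceil^3$ attains this order. ∎

## VI. Conclusion

We have strengthened the consistency theorem for the neural MA-IB estimator to an exact worst-case rate, and shown that a debiased loss attains the optimal label complexity. All bounds are uniform over sources and independent of the dimension of $X$.

As in [2], the theorems concern the global minimum of the empirical loss and do not address the convergence of gradient descent. The constants are not optimized, and the interpolation grid grows exponentially with $K$. The best dependence on $K$ and the sharp constant in the exponent of Theorem 2(b) remain open.
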